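\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ik}{\mathcal I_k}
\newcommand{\Pol}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Dimension-free comparison of expected suprema\\ under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a sum of integrable, centered, $k$-wise independent random vectors whose coordinates are indexed by a finite set $T$. We prove that, once $k$ exceeds a constant multiple of $\log|T|$, the expected largest coordinate equals its value under full independence up to a relative error $C\log(k|T|)/k$. Nothing else is assumed about the marginals, and the number of summands does not enter. For large $T$, the independence required for a small relative error $\delta$ is optimal in the worst case up to a factor of order $\log(1/\delta)$. The same estimate holds for canonical processes whose mixed moments are Gaussian up to order $k$. As an application, the normalized expected ground state energy of the Sherrington--Kirkpatrick model on $N$ spins has its usual limit whenever the couplings are standardized, have bounded third absolute moments, and are $k$-wise independent with $k/N\to\infty$.
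\end{abstract}

\section{Introduction}

For a finite set $T\subset\R^n$ and a centered random vector $\xi$ in $\R^n$, put
\[
c_\xi(T):=\E\max_{t\in T}\langle \xi,t\rangle .
\]
This is the Gaussian complexity $g(T)$ when $\xi$ is a standard Gaussian vector $G$, and the Rademacher complexity $r(T)$ when $\xi$ consists of independent uniform signs. Mean widths of polytopes and ground state energies of spin glasses are quantities of this kind. They can rarely be computed, so one would like to know which features of the law of $\xi$ they depend on. Throughout, $|T|\ge2$, and $C,c$ denote positive universal constants.

Talagrand \cite{Tal02} bounded the difference between $r(T)$ and $g(T)$ without reference to $n$. Sharma extended his estimate as follows \cite[Theorem 3.9]{Sha23}, where $R_p:=\max_{t\in T}\|t\|_p$.

\begin{theorem}[Sharma]\label{thm:sharma}
If the coordinates of $\xi$ are independent, $\E\xi_i=\E\xi_i^3=0$, $\E\xi_i^2=1$ and $|\xi_i|\le M$, then
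\[
|c_\xi(T)-g(T)|\le CM\max\{R_4(\log|T|)^{3/4},\,R_\infty\log|T|\}.
\]
\end{theorem}

This theorem asks little of the marginals, but it asks for full independence. So do the recent sharp Gaussian approximations for maxima in \cite{CCKK26}. In the Sherrington--Kirkpatrick (SK) model, for instance, there are about $N^2/2$ couplings, while $\log|T|$ is only of order $N$. Recall that random variables are \emph{$k$-wise independent} if any $k$ or fewer of them are independent. We ask whether the independence hypothesis can be made dimension-free too: how large must $k$ be for $k$-wise independence to determine $c_\xi(T)$?

Union bounds and chaining only use moments of order $\log|T|$, so they survive when $k\ge C\log|T|$; see \cite{SSS95} and \cite[Chapter 2]{Tal21}. They give upper bounds only, and in general they lose a constant factor. The usual proofs of the lower bounds, namely Sudakov minoration, the majorizing measure theorem and the Bednorz--Lata{\l}a theorem \cite{BL14}, use the whole joint law.

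The closest results we know come from pseudorandomness. Limited independence approximately determines the probability of a halfspace \cite{DGJ10} and of an intersection of halfspaces \cite{DKN10,GOWZ10,KSV26}. The order required in these papers is polynomial in the number of halfspaces, which here is $|T|$. Polylogarithmic bounds were obtained for DNF formulas \cite{Baz09,Raz09}, and for polytopes under specially constructed distributions \cite{OST22}. Even a bound of order $(\log|T|)^2$ would say nothing about the SK model. Several specific parameters of $k$-wise independent random graphs are studied in \cite{AN08}.

We show that the right order is $\log|T|$. Our results are the following.
\begin{itemize}
\item Let $\xi$ have integrable, centered, $k$-wise independent coordinates, and let $\widetilde\xi$ have independent coordinates with the same marginals. Theorem \ref{thm:main} gives
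\begin{equation}\label{eq:intro}
|c_\xi(T)-c_{\widetilde\xi}(T)|\le C\,\frac{\log(k|T|)}{k}\;c_{\widetilde\xi}(T)
\qquad\text{for } k\ge C\log|T| .
\end{equation}
The theorem covers arbitrary sums of centered random vectors, hence empirical processes over finite classes, and it allows deterministic shifts.
\item By \eqref{eq:intro}, a relative error $\delta$ is guaranteed when $k\ge C\delta^{-1}\log(|T|/\delta)$. Proposition \ref{prop:sharp} shows that, for small $\delta$, independence of order $c\,\delta^{-1}\log|T|/\log(1/\delta)$ can fail to achieve it, already for signs.
\item Corollary \ref{cor:tensor} extends ground state universality for order-$m$ tensors on $N$ spins, under the usual third moment condition, to $k$-wise independent couplings with $k/N\to\infty$. For fixed $m\ge4$, universality can fail when $k$ is a small multiple of $N$ (Proposition \ref{prop:plant}).
\item Theorem \ref{thm:moments} assumes no independence at all. If the mixed moments of $\xi$ up to order $k$ are those of $G$, then \eqref{eq:intro} holds with $\widetilde\xi=G$.
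\end{itemize}

The interpolation used for Theorem \ref{thm:sharma} needs each coordinate to be independent of all the others, so we argue differently. We take the conditional law of the maximizer given a noisy copy of the data, and project it onto polynomials of low degree. These polynomials can be evaluated under any other $k$-wise independent law, where they define a signed measure on $T$. We do not show that this measure is nearly positive. We show that the Fourier transform of the induced measure on the values of the process has $L^2$ norm essentially at most one, at every frequency. This suffices to compare its mean with the maximum. Convexity then removes the noise.

Some ingredients are borrowed. Replacing the indicator of a witness by a polynomial, and then using a second moment, is the idea behind the theorem of Bazzi in Razborov's proof \cite{Baz09,Raz09}. The treatment of product functions according to their total variance, and the use of noise to damp them, come from \cite{GKM18,HLV18}. Lemma \ref{lem:exp} uses the exponential weights of Combes and Thomas \cite{CT73}.

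Section \ref{sec:2} collects facts about polynomials and resampling. Section \ref{sec:3} proves the main theorem. Section \ref{sec:4} treats sharpness, universality and matching moments.

\section{Background material}\label{sec:2}

\subsection{Polynomials and $k$-wise independence}

Fix probability spaces $(\Omega_i,\mu_i)$, $i\le n$, with product measure $\mu$, and an integer $k\ge10$. Let $\Ik$ be the set of laws on $\prod_i\Omega_i$ that agree with $\mu$ on every set of at most $k$ coordinates. We also write $x\in\Ik$ for a random element with such a law. The norms of $L^2(\mu)$ and $L^2(\lambda)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_\lambda$, and the Euclidean norm by $|\cdot|$.

Every complex function $u\in L^2(\mu)$ has an orthogonal Hoeffding decomposition $u=\sum_{J\subset[n]}u_J$. Here $u_J$ depends only on the coordinates in $J$ and has mean zero in each of them \cite[Chapter 8]{OD14}. Put $\Pi_ju=\sum_{|J|=j}u_J$. Let $\Pol_j$ be the space of \emph{polynomials of degree at most $j$}, that is, of functions with $u_J=0$ for $|J|>j$. Expanding the product gives
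\begin{equation}\label{eq:iso}
\E_\lambda[u\bar v]=\E_\mu[u\bar v]\qquad(u,v\in\Pol_j,\quad 2j\le k,\quad \lambda\in\Ik).
\end{equation}
For such $j$, the same Hilbert space $\Pol_j$ is therefore a closed subspace of every $L^2(\lambda)$, $\lambda\in\Ik$. We set
\[
d:=\lfloor k/5\rfloor .
\]
Then $d\ge k/10$, and \eqref{eq:iso} is available up to degree $2d+1$.

\begin{lemma}[Three-term recurrence]\label{lem:rec}
Let $W(x)=\sum_iw_i(x_i)$, with $w_i$ real and bounded, and let $V=\sum_i\Var(w_i)$. Regard $W$ as a multiplication operator on $L^2(\mu)$. Then $\Pi_lW\Pi_j=0$ for $|l-j|>1$, and $\|\Pi_{j+1}W\Pi_j\|\le\sqrt{(j+1)V}$.
\end{lemma}

\begin{proof}
The first claim holds because $W$ is self-adjoint and maps $\Pol_j$ into $\Pol_{j+1}$. If $u=\Pi_ju$ and $|J|=j+1$, then $(Wu)_J=\sum_{i\in J}(w_i-\E w_i)u_{J\setminus\{i\}}$. Hence
\[
\|(Wu)_J\|^2\le(j+1)\sum_{i\in J}\Var(w_i)\|u_{J\setminus\{i\}}\|^2 .
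\]
Summing over $J$ proves the second claim.
\end{proof}

\subsection{Resampling}

Fix $0<\varepsilon\le1/6$. Given $x$, let $x'$ be obtained by replacing each $x_i$, independently and with probability $\varepsilon$, by a fresh sample from $\mu_i$. If $x\in\Ik$, then the pairs $(x_i,x_i')$ are $k$-wise independent, and $x'\in\Ik$. Moreover,
\begin{equation}\label{eq:noise}
\E[u(x')\mid x]=\sum_j(1-\varepsilon)^j\,\Pi_ju(x)\qquad(u\in\Pol_k).
\end{equation}
Our approximation errors will be measured by
\[
\gamma:=\exp(-\varepsilon d/6000).
\]

\begin{lemma}[Polynomial weights]\label{lem:weights}
Let $y\in\Ik$, let $\tau=\tau(y)$ take values in a finite set $T$, and let $\nu$ be the law of $y'$. Define $q_t(y')=\Prob(\tau=t\mid y')$, and let $p_t$ be the orthogonal projection of $q_t$ onto $\Pol_d$ in $L^2(\nu)$. Then the $p_t$ are real, $\sum_tp_t=1$, $\|p_t\|\le1$, and
\begin{equation}\label{eq:gap}
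|\E_\nu[(q_t-p_t)v]|\le\gamma\|v\|\qquad(v\in\Pol_{2d}).
\end{equation}
\end{lemma}

\begin{proof}
The first three properties follow from $q_t\ge0$ and $\sum_tq_t=1$. Let $v_1=\sum_{j>d}\Pi_jv$. By \eqref{eq:iso}, $v_1$ is orthogonal to $\Pol_d$ in $L^2(\nu)$. Thus
\[
\E_\nu[(q_t-p_t)v]=\E_\nu[q_tv_1]=\E\big[\mathbf 1_{\{\tau=t\}}\,\E[v_1(y')\mid y]\big].
\]
By \eqref{eq:noise} and \eqref{eq:iso}, the inner conditional expectation has $L^2$ norm at most $(1-\varepsilon)^d\|v\|\le\gamma\|v\|$.
\end{proof}

The lemma does not say that $p_t$ is close to $q_t$. When $y$ is only $k$-wise independent, we have no control of the part of $q_t$ orthogonal to $\Pol_{2d}$.

\section{Main results}\label{sec:3}

The point of the first two lemmas is that a single polynomial serves as an approximation under all the laws in $\Ik$.

\begin{lemma}\label{lem:exp}
Let $W$ be as in Lemma \ref{lem:rec}, with $V\le d/300$. For every $u\in\Pol_d$ there is $u^*\in\Pol_{2d}$ with $\|u^*\|=\|u\|$ and
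\[
\|e^{\ii W}u-u^*\|_\lambda\le e^{-d/2}\|u\|\qquad\text{for all }\lambda\in\Ik .
\]
\end{lemma}

\begin{proof}
Let $A$ be the compression of $W$ to $\Pol_{2d}$, and put $\beta=d/10\ge\sqrt{(2d+1)V}$. By Lemma \ref{lem:rec}, $A=A_0+A_++A_+^*$. Here $A_0$ is self-adjoint and preserves degrees, while $A_+$ raises the degree by one and has norm at most $\beta$.

For $0\le s\le1$ let $u_s=e^{\ii sA}u$ and $v_s=\sum_je^j\Pi_ju_s$. Then
\[
\frac{dv_s}{ds}=\ii\,(A_0+eA_++e^{-1}A_+^*)v_s .
\]
Since $A_0$ is self-adjoint and $e+e^{-1}\le4$, we get $\frac{d}{ds}\|v_s\|^2\le8\beta\|v_s\|^2$. Also $\|v_0\|\le e^d\|u\|$. Therefore
\[
\|\Pi_{2d}u_s\|\le e^{-2d}\|v_s\|\le e^{4\beta-d}\|u\| .
\]
The polynomial $Wu_s-Au_s=\Pi_{2d+1}W\Pi_{2d}u_s$ thus has norm at most $\beta e^{4\beta-d}\|u\|\le e^{-d/2}\|u\|$. By \eqref{eq:iso}, it has the same norm in each $L^2(\lambda)$. In that space,
\[
\frac{d}{ds}\big(e^{-\ii sW}u_s\big)=-\ii\,e^{-\ii sW}(Wu_s-Au_s).
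\]
Integrate over $[0,1]$ and take $u^*=u_1$.
\end{proof}

Resampling removes the restriction on the variance.

\begin{lemma}\label{lem:prod}
Let $f_i:\Omega_i\to\mathbb C$ satisfy $|f_i|=1$, and put
\[
H(x)=\E\Big[\prod_{i=1}^nf_i(x_i)f_i(x_i')\,\Big|\,x\Big].
\]
For every $u\in\Pol_d$ there is $u^*\in\Pol_{2d}$ with $\|u^*\|\le\|u\|$ and $\|Hu-u^*\|_\lambda\le\gamma\|u\|$ for all $\lambda\in\Ik$.
\end{lemma}

\begin{proof}
After multiplying each $f_i$ by a constant of modulus one, we may assume $a_i:=\E f_i\ge0$. Let $\kappa=\sum_i(1-a_i)$. For every $x$,
\[
|H(x)|=\prod_i|(1-\varepsilon)f_i(x_i)+\varepsilon a_i|\le e^{-\varepsilon\kappa}.
\]
If $\kappa\ge d/6000$, we take $u^*=0$.

Otherwise write $f_i=e^{\ii\alpha_i}$ with $|\alpha_i|\le\pi$, so that $1-a_i=\E(1-\cos\alpha_i)\ge2\pi^{-2}\E\alpha_i^2$. The functions $w_i=\alpha_i(x_i)+\alpha_i(x_i')$ then satisfy
\[
\sum_i\Var(w_i)\le2\pi^2\kappa\le d/300 .
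\]
Apply Lemma \ref{lem:exp} on the product space whose coordinates are the pairs $(x_i,x_i')$, and take the conditional expectation of the resulting polynomial given $x$. This operation does not depend on $\lambda$, does not raise the degree, and contracts $L^2$ norms. Finally, $e^{-d/2}\le\gamma$.
\end{proof}

From now on $T$ is any finite set, $\Omega_i=\R^T$, and the $\mu_i$ are centered. For $b,z\in\R^T$ put
\[
F_b(z)=\max_{t\in T}(b_t+z_t),\qquad S(x)=x_1+\dots+x_n .
\]
We shall evaluate the process halfway between $x$ and $x'$:
\[
M_t=b_t+\tfrac12\big(S_t(x)+S_t(x')\big).
\]
If the weights $p_t$ were nonnegative, the next estimate would be trivial. It is our substitute for positivity.

\begin{lemma}\label{lem:key}
Let $(p_t)$ be as in Lemma \ref{lem:weights}. For all $x\in\Ik$, $b\in\R^T$ and $\theta\in\R$,
\[
\E\Big|\sum_{t\in T}p_t(x)e^{\ii\theta M_t}\Big|^2\le1+8|T|^2\gamma .
\]
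\end{lemma}

\begin{proof}
Write $Q_\lambda$ for the left side when $x$ has law $\lambda$, and put $H_{st}(x)=\E[e^{\ii\theta(M_s-M_t)}\mid x]$. Then
\[
Q_\lambda=\sum_{s,t}\E_\lambda[H_{st}p_sp_t].
\]
Up to a constant of modulus one, $H_{st}$ has the form treated in Lemma \ref{lem:prod}. Let $u_{st}\in\Pol_{2d}$ be the resulting approximation of $H_{st}p_s$, and let $\Sigma=\sum_{s,t}\E_\mu[u_{st}p_t]$. By \eqref{eq:iso},
\begin{equation}\label{eq:Q}
|Q_\lambda-\Sigma|\le|T|^2\gamma\qquad(\lambda\in\Ik).
\end{equation}

Now let $x$ have the law $\nu$ of Lemma \ref{lem:weights}, and consider
\[
Q':=\sum_{s,t}\E_\nu[H_{st}p_sq_t]
=\E\Big[\Big(\sum_sp_s(x)e^{\ii\theta M_s}\Big)\Big(\sum_tq_t(x)e^{-\ii\theta M_t}\Big)\Big].
\]
Replacing $H_{st}p_s$ by $u_{st}$ and then using \eqref{eq:gap}, we find $|Q'-\Sigma|\le2|T|^2\gamma$. The last factor in the display has modulus at most one, because $(q_t)$ is a probability vector. So $|Q'|\le\sqrt{Q_\nu}\le(1+Q_\nu)/2$, and
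\[
Q_\nu\le\tfrac12(1+Q_\nu)+3|T|^2\gamma .
\]
Hence $Q_\nu\le1+6|T|^2\gamma$, and \eqref{eq:Q} gives the claim for every $\lambda$.
\end{proof}

Define
\[
w=\E_\mu F_0(S),\qquad
\osc(b)=\sup_{\lambda\in\Ik}\E_\lambda F_b(S)-\inf_{\lambda\in\Ik}\E_\lambda F_b(S).
\]

\begin{proposition}\label{prop:osc}
Suppose that the $\mu_i$ have finite fourth moments, and let $\varrho=(\E_\mu|S|^4)^{1/4}$. Then, for every $b\in\R^T$,
\[
\osc(b)\le6\varepsilon w+26|T|^{3/2}\gamma^{1/4}\varrho .
\]
\end{proposition}

\begin{proof}
The fourth moment of $|S|$ is the same under all laws in $\Ik$, and we may assume $\varrho>0$. Put
\[
w^*=\sup_{\lambda\in\Ik}\E_\lambda F_0(S)\in[0,\varrho],\qquad
h=\gamma^{-1/4}\varrho,\qquad \Delta=|T|^{3/2}\gamma^{1/4}\varrho .
\]
Suppose first that $-h\le b_t\le0$ for all $t$. Take any $x,y\in\Ik$. Let $\tau(y)$ maximize $b_t+S_t(y)$, and let $(p_t)$ be the weights of Lemma \ref{lem:weights}.

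We have $\E[M_t\mid x]=b_t+(1-\varepsilon/2)S_t(x)$, a polynomial of degree one. So \eqref{eq:iso}, the definition of $p_t$ and \eqref{eq:noise} give
\begin{equation}\label{eq:linear}
\begin{aligned}
\E\sum_tp_t(x)M_t&=\E\big[b_\tau+(1-\varepsilon/2)S_\tau(y')\big]\\
&=\E\big[b_\tau+(1-\varepsilon/2)(1-\varepsilon)S_\tau(y)\big]
\ \ge\ \E F_b(S(y))-\tfrac32\varepsilon w^* .
\end{aligned}
\end{equation}

Next let $D_t=\max_sM_s-M_t\ge0$ and $\varphi(\theta)=\E\sum_tp_t(x)\cos(\theta D_t)$. From $\sum_tp_t=1$ and the identity $|z|=\pi^{-1}\int_\R(1-\cos\theta z)\theta^{-2}\,d\theta$ we obtain
\begin{equation}\label{eq:fourier}
\E\max_tM_t-\E\sum_tp_t(x)M_t=\E\sum_tp_t(x)D_t
=\frac1\pi\int_\R\frac{1-\varphi(\theta)}{\theta^2}\,d\theta .
\end{equation}
Fubini's theorem applies because $\|p_t\|\le1$ and $(\E D_t^4)^{1/4}\le h+2\varrho\le3h$. The same two bounds show that
\[
\varphi(\theta)-1\le\tfrac12\theta^2\sum_t\E\big[|p_t(x)|D_t^2\big]\le\tfrac92|T|h^2\theta^2 .
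\]
Since $e^{-\ii\theta\max_sM_s}$ has modulus one, Lemma \ref{lem:key} also gives
\[
\varphi(\theta)\le\E\Big|\sum_tp_t(x)e^{\ii\theta M_t}\Big|\le1+4|T|^2\gamma .
\]
As $\int_\R\min\{\alpha,\alpha'\theta^{-2}\}\,d\theta=4\sqrt{\alpha\alpha'}$, the right side of \eqref{eq:fourier} is at least $-6\Delta$.

By convexity, $\max_tM_t\le\frac12F_b(S(x))+\frac12F_b(S(x'))$. Together with \eqref{eq:linear}, this proves
\[
\tfrac12\E F_b(S(x))+\tfrac12\E F_b(S(x'))\ \ge\ \E F_b(S(y))-\tfrac32\varepsilon w^*-6\Delta .
\]
Since $x'\in\Ik$, the second expectation is at most the supremum in the definition of $\osc(b)$. Taking the supremum over $y$ and the infimum over $x$, we conclude that $\osc(b)\le3\varepsilon w^*+12\Delta$.

For general $b$, subtract a constant so that $\max_tb_t=0$, and let $b_t^\circ=\max\{b_t,-h\}$. Then
\[
0\le F_{b^\circ}(z)-F_b(z)\le(2|z|-h)_+\le|z|^2/h .
\]
Because $\varrho^2/h\le\Delta$, we get $\osc(b)\le3\varepsilon w^*+13\Delta$ for every $b$. In particular $w^*\le w+\osc(0)\le w+w^*/2+13\Delta$. Thus $w^*\le2w+26\Delta$, and the proposition follows.
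\end{proof}

The factor $\gamma^{1/4}$ absorbs any fixed power of $k|T|$ once $\varepsilon$ is a large multiple of $\log(k|T|)/k$. A crude truncation therefore removes the moment assumption and gives the main theorem.

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let $T$ be a finite set with $|T|\ge2$. Let $Z_1,\dots,Z_n$ be integrable, centered, $k$-wise independent random vectors in $\R^T$, and let $\widetilde Z_1,\dots,\widetilde Z_n$ be independent with the same marginals. If
\[
\delta:=C_0\,\frac{\log(k|T|)}{k}\le1,
\]
then for every $b\in\R^T$,
\[
\bigg|\E\max_{t\in T}\Big(b_t+\sum_{i=1}^nZ_i(t)\Big)-\E\max_{t\in T}\Big(b_t+\sum_{i=1}^n\widetilde Z_i(t)\Big)\bigg|
\le\delta\;\E\max_{t\in T}\sum_{i=1}^n\widetilde Z_i(t).
\]
\end{theorem}

\begin{proof}
For $C_0$ large, the hypothesis forces $k\ge10$. Fix $t_0\in T$. Subtracting the $t_0$-coordinate from all coordinates changes none of the three expectations, so we assume $Z_i(t_0)=0$. Then, with $w$ the expectation on the right side,
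\[
\E\Big|\sum_i\widetilde Z_i(t)\Big|=2\,\E\Big(\sum_i\widetilde Z_i(t)\Big)_+\le2w .
\]
Symmetrization and Khintchine's inequality give $\E(\sum_i\widetilde Z_i(t)^2)^{1/2}\le4\sqrt2\,w$ for each $t$. If $w=0$, all the vectors vanish. Otherwise we scale so that $w=1$.

\emph{Tails of the summands.} Let $Y=(\sum_i|\widetilde Z_i|^2)^{1/2}$, and let $Y_i$ be the same expression without the $i$th term. We have $\E Y_i\le\E Y\le a:=6|T|$ and $Y\ge\sum_i|\widetilde Z_i|^2/(|\widetilde Z_i|+Y_i)$. Independence and Jensen's inequality yield
\[
\sum_i\E\frac{|Z_i|^2}{|Z_i|+a}\le a .
\]
Set $K=400a^3k^2$ and $E_i=\{|Z_i|>K\}$. Split $Z_i$ into $\check Z_i=Z_i\mathbf 1_{E_i}$ and $\hat Z_i=Z_i-\check Z_i$. Since $K\ge a$,
\begin{equation}\label{eq:tails}
\sum_i\E|\check Z_i|\le2a,\qquad\sum_i\Prob(E_i)\le\frac{2a}K,\qquad\sum_i\E|\hat Z_i|^2\le2aK .
\end{equation}

\emph{The large summands.} Write $S=\sum_iZ_i$ and $\hat S=\sum_i\hat Z_i$. We have
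\[
\Big|F_b(S)-F_b(\hat S)-\sum_i\big(F_b(\check Z_i)-F_b(0)\big)\Big|
\le2\sum_i\mathbf 1_{E_i}\Big(|\hat S|+\sum_{j\ne i}|\check Z_j|\Big).
\]
Indeed, the left side vanishes if no $E_i$ occurs. If $E_i$ occurs, compare $F_b(S)$ with $F_b(\check Z_i)$, and the remaining terms with $F_b(0)$, using that $F_b$ is $1$-Lipschitz.

On $E_i$ we have $\hat S=\sum_{j\ne i}\hat Z_j$. Hence $3$-wise independence and \eqref{eq:tails} give $\E[\mathbf 1_{E_i}|\hat S|^2]\le\Prob(E_i)(2aK+4a^2)$. The right side above therefore has expectation at most $(4a/K)(\sqrt{6aK}+2a)\le1/k$. We have shown that
\begin{equation}\label{eq:trunc}
\Big|\E F_b(S)-\E F_b(\hat S)-\sum_i\E\big(F_b(\check Z_i)-F_b(0)\big)\Big|\le\frac1k .
\end{equation}
This holds for the independent vectors too, and the sum over $i$ depends only on the marginals.

\emph{The small summands.} Let $\bar S=\hat S-\E\hat S=\hat S+\sum_i\E\check Z_i$. It is a sum of centered vectors of norm at most $2K$, so
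\[
\E|\bar S|^4\le3(2aK)^2+4K^2\cdot2aK\le(3K)^4 .
\]
In the independent case, the sublinearity of $F_0$ and \eqref{eq:trunc} give
\[
\E F_0(\bar S)\le\E F_0(\hat S)+\sum_i\E F_0(\check Z_i)\le1+1/k\le2 .
\]
Apply Proposition \ref{prop:osc} to $\bar S$ with the shift $b+\E\hat S$, and use \eqref{eq:trunc} for both laws. The difference in the theorem is then at most
\[
12\varepsilon+78|T|^{3/2}K\gamma^{1/4}+2/k .
\]
Choose $\varepsilon=C_1\log(k|T|)/k$, so that $\gamma^{1/4}\le(k|T|)^{-C_1/240000}$. For a large universal $C_1$, the middle term is at most $1/k$, and the total is at most $15\varepsilon$. Take $C_0=15C_1$. The hypothesis $\delta\le1$ ensures that $\varepsilon\le1/6$.
\end{proof}

Taking $Z_i=(t_i\xi_i)_{t\in T}$ and $b=0$ proves \eqref{eq:intro}. For example, $k$-wise independent uniform signs with $k\ge C\log|T|$ satisfy $\frac12r(T)\le c_\xi(T)\le\frac32r(T)$. Sudakov minoration for signs and the Bednorz--Lata{\l}a theorem therefore hold for them. Combining Theorems \ref{thm:sharma} and \ref{thm:main} gives the following Gaussian comparison.

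\begin{corollary}
Let $T\subset\R^n$ be finite. Let the coordinates of $\xi$ be $k$-wise independent, with $\E\xi_i=\E\xi_i^3=0$, $\E\xi_i^2=1$ and $|\xi_i|\le M$. If $k\ge C\log|T|$, then
\[
|c_\xi(T)-g(T)|\le CM\max\{R_4(\log|T|)^{3/4},\,R_\infty\log|T|\}+C\,\frac{\log(k|T|)}k\,g(T).
\]
\end{corollary}

\begin{remark}
The bound of Theorem \ref{thm:main} also holds for the expected free energy, uniformly in the inverse temperature $\beta>0$. Indeed, if $\Gamma$ has independent standard Gumbel coordinates shifted to have mean zero, then $\beta^{-1}\log\sum_te^{\beta(b_t+z_t)}=\E F_{b+\Gamma/\beta}(z)$. One applies the theorem conditionally on $\Gamma$.
\end{remark}

\section{Discussions and further remarks}\label{sec:4}

\subsection{Discussion: sharpness of Theorem \ref{thm:main}}

When $|T|\ge1/\delta$, independence of order $C\delta^{-1}\log|T|$ guarantees a relative error at most $\delta$. The next example shows that only a factor of order $\log(1/\delta)$ could be saved. We do not know whether it can be.

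\begin{proposition}\label{prop:sharp}
For every $0<\delta\le1/60$ there are finite sets $T$ of arbitrarily large cardinality, and $k$-wise independent uniform signs $\xi$, such that
\[
k\ge\frac{c\log|T|}{\delta\log(1/\delta)}\qquad\text{and}\qquad c_\xi(T)\ge(1+\delta)\,r(T).
\]
\end{proposition}

\begin{proof}
Let $B$ be the largest multiple of $4$ not exceeding $1/(15\delta)$, and let $\ell$ be a large even integer. A Hamming ball of radius $\ell/10$ in $\mathbb F_2^\ell$ has at most $2^{0.47\ell}$ points. By the Gilbert--Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^\ell$ of dimension $\ell/2$ whose dual has minimum distance greater than $\ell/10$.

Take $\ell$ blocks of $B$ signs, and one further sign $x_0$. Let $U_j\in\mathbb Z$ be half the sum of the $j$th block. The product of that block equals $(-1)^{U_j}$. Let $\xi$ be uniform on the subgroup $\{U\bmod2\in\mathcal C\}$. A product of signs has nonzero mean only if it runs over a union of blocks indexed by a dual codeword. Hence $\xi$ is $k$-wise independent with $k=\lfloor\ell B/10\rfloor$.

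Let $\Lambda=\{v\in\mathbb Z^\ell:\ v\bmod2\in\mathcal C,\ |v|^2\le\ell B\}$, and let $T$ consist of the coefficient vectors of the linear forms
\[
2\langle U,v\rangle\pm(\ell B-|v|^2)x_0,\qquad v\in\Lambda .
\]
Since $|\Lambda|\le(e\sum_{j\in\mathbb Z}e^{-j^2/B})^\ell$, we have $\log|T|\le C\ell\log B$. This gives the stated bound on $k$. The maximum of the linear forms is
\[
\ell B+|U|^2-\dist(U,\Lambda)^2 .
\]
Both for $\xi$ and for independent signs, $\E|U|^2=\ell B/4$. In particular $r(T)\le5\ell B/4$.

For independent signs, $U\bmod2$ is uniform. Thus $\dist(U,\Lambda)^2>\ell/10$ with probability at least $1-2^{-0.03\ell}$. For $\xi$, the distance is at most $|U|$, and it vanishes unless $|U|^2>\ell B$. The density of $\xi$ is at most $2^{\ell/2}$, and $\E e^{U_j^2/B}\le\sqrt2$ for independent signs. So this last event has probability at most $(2/e)^\ell$, while $|U|^2\le\ell B^2$ always. For large $\ell$ it follows that
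\[
c_\xi(T)-r(T)\ge\frac\ell{12}\ge\frac{r(T)}{15B}\ge\delta\,r(T).\qedhere
\]
\end{proof}

\subsection{Further remarks}

\subsubsection{Universality}

Let $1<m<N-1$. For couplings $\xi_I$ indexed by the $m$-element subsets of $\{1,\dots,N\}$, define the normalized expected ground state energy
\[
\mathcal E_{N,m}(\xi)=\Big(N\tbinom Nm\Big)^{-1/2}\,\E\max_{\sigma\in\{-1,1\}^N}\sum_I\xi_I\sigma_I,
\qquad\sigma_I=\prod_{i\in I}\sigma_i .
\]
The case $m=2$ is the SK model, whose universality for independent couplings is due to Talagrand \cite{Tal02} and to Carmona and Hu \cite{CH06}. For independent couplings and general $m$, the bound below without its last term is \cite[Corollary 4.5]{Sha23}.

\begin{corollary}\label{cor:tensor}
Let the $\xi_I$ be $k$-wise independent, with $\E\xi_I=0$, $\E\xi_I^2=1$ and $\E|\xi_I|^3\le M^3$. If $k\ge CN$, then
\[
|\mathcal E_{N,m}(\xi)-\mathcal E_{N,m}(G)|\le CM\bigg(\frac N{\binom Nm}\bigg)^{1/6}+\frac{CN}k .
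\]
In particular, for bounded $M$ and $k/N\to\infty$, the S\/K model has the same limiting value of $\mathcal E_{N,2}$ as with Gaussian couplings.
\end{corollary}

\begin{proof}
We may assume $k\le\binom Nm\le2^N$, since otherwise the couplings are independent. As $|T|\le2^N$, Theorem \ref{thm:main} applies with $\delta\le CN/k$. Combine it with the independent case and the bound $\mathcal E_{N,m}(G)\le\sqrt{2\log2}$.
\end{proof}

For $m\ge4$ the order $N$ is necessary. We do not know whether this is so for $m=2,3$.

\begin{proposition}\label{prop:plant}
Fix $m\ge4$ and $L\ge1$. There is $c_{m,L}>0$ such that, for all large $N$, some $\lfloor c_{m,L}N\rfloor$-wise independent uniform signs $\xi$ satisfy $\mathcal E_{N,m}(\xi)\ge L/2$.
\end{proposition}

\begin{proof}
Let $\alpha=L(N/\binom Nm)^{1/2}$, which is at most $1$ for large $N$. Define a law $\pi$ by drawing $\sigma$ uniformly and then independent signs with means $\alpha\sigma_I$. Its normalized expected ground state energy is at least $L$.

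Let $f$ be the density of $\pi$ with respect to the uniform measure $\mu$. Its Fourier coefficient at a family of $j$ sets is $\alpha^j$ if the family covers every point an even number of times, and zero otherwise. The number of such families is at most $\E(\sigma_1+\dots+\sigma_N)^{mj}/j!\le(mjN)^{mj/2}/j!$. Since $m\ge4$, we obtain for $1\le j\le N$
\[
\|\Pi_jf\|^2\le\big(C_mL^2(j/N)^{m/2-1}\big)^j\le(C_mL^2j/N)^j .
\]

Let $k\le N$, and let $u\in\Pol_k$ be nonnegative. Hypercontractivity gives $\|u\|\le e^k\E_\mu u$ and $\|\Pi_ju\|\le(q-1)^{-j/2}\|u\|_{L^q(\mu)}$ for $1<q\le2$ \cite[Chapter 9]{OD14}. With $q=1+j/k$ and H\"older's inequality, these yield
\[
\|\Pi_ju\|\le(e^4k/j)^{j/2}\,\E_\mu u\qquad(1\le j\le k).
\]
Consequently, if $e^4C_mL^2k/N\le1/4$, then
\[
\E_\pi u\le\E_\mu u+\sum_{j=1}^k\|\Pi_jf\|\,\|\Pi_ju\|\le2\E_\mu u .
\]
So $2\E_\mu-\E_\pi$ is a positive functional on $\Pol_k$ that takes the value $1$ at the constant $1$. By the Hahn--Banach theorem, it is represented by a probability measure $\pi'$ on the cube. The law $(\pi+\pi')/2$ is $k$-wise independent. It has the required energy, because the maximum over $\sigma$ is always nonnegative.
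\end{proof}

\subsubsection{Matching moments in place of independence}

In the Gaussian case, resampling can be replaced by the Ornstein--Uhlenbeck semigroup. This gives a method of moments for expected suprema.

\begin{theorem}\label{thm:moments}
Let $T\subset\R^n$ be finite, with $|T|\ge2$. Suppose that all mixed moments of $\xi$ of total order at most $k$ exist and equal those of $G$. If $k\ge C\log|T|$, then for every $b\in\R^T$,
\[
\Big|\E\max_{t\in T}\big(b_t+\langle\xi,t\rangle\big)-\E\max_{t\in T}\big(b_t+\langle G,t\rangle\big)\Big|
\le C\,\frac{\log(k|T|)}k\,g(T).
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the standard Gaussian measure, and let $\Ik$ be the set of laws satisfying the hypothesis. Let $\Pol_j$ consist of the ordinary polynomials of degree at most $j$, and let $\Pi_j$ project onto the $j$th Hermite chaos. Put
\[
S(x)=(\langle x,t\rangle)_{t\in T},\qquad x'=(1-\varepsilon)x+\sqrt{2\varepsilon-\varepsilon^2}\,G,
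\]
with $G$ independent of $x$. The step $x\mapsto x'$ preserves $\Ik$, and \eqref{eq:iso} and \eqref{eq:noise} hold. Hence so does Lemma \ref{lem:weights}.

For $W(x)=\langle v,x\rangle$, Lemma \ref{lem:rec} holds with $V=|v|^2$, by rotation invariance and the Hermite recurrence. The proof of Lemma \ref{lem:exp} then applies to $W$. Its last differentiation can be done pointwise, as $\Pol_{2d}$ is finite-dimensional.

The function $H_{st}$ of Lemma \ref{lem:key} is now a constant of modulus one times
\[
e^{-(2\varepsilon-\varepsilon^2)|v|^2/2}\,e^{\ii(2-\varepsilon)\langle v,x\rangle},\qquad v=\theta(s-t)/2 .
\]
If $|v|^2\ge d/1200$, its modulus is at most $\gamma$. Otherwise Lemma \ref{lem:exp} applies to $W=(2-\varepsilon)\langle v,x\rangle$. In both cases, the conclusion of Lemma \ref{lem:prod} holds for $H_{st}$. The proofs of Lemma \ref{lem:key} and Proposition \ref{prop:osc} use no further property of $\Ik$.

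Finally, translate $T$ so that $0\in T$. Then $|t|\le\sqrt{2\pi}\,g(T)$ on $T$, and $\varrho\le C|T|^{1/2}g(T)$. Proposition \ref{prop:osc}, with $\varepsilon$ a large multiple of $\log(k|T|)/k$, finishes the proof.
\end{proof}

Since the shifts are arbitrary, we also get a bound for probabilities. It requires $k$ of order $(\log|T|)^2$ for a fixed accuracy, where the bounds in \cite{DKN10,KSV26} are polynomial in $|T|$.

\begin{corollary}
Let $T$ be a finite set of at least two unit vectors, and let $\mathcal K=\{x:\langle x,t\rangle\le a_t\text{ for all }t\in T\}$. If the mixed moments of $\xi$ up to order $k$ are those of $G$, then
\[
|\Prob(\xi\in\mathcal K)-\Prob(G\in\mathcal K)|\le C\sqrt{\frac{\log|T|\,\log(k|T|)}{k}} .
\]
\end{corollary}

\begin{proof}
The claim is trivial unless $k\ge C\log|T|$. Let $f(x)=\max_t(\langle x,t\rangle-a_t)$ and $h=\sqrt{\log(k|T|)/k}$. For each $z$, the function $(f-z)_+$ is a shifted maximum over $T\cup\{0\}$. By Theorem \ref{thm:moments}, its expectations at $\xi$ and at $G$ differ by at most $Ch^2\sqrt{\log|T|}$. Now use
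\[
\mathbf 1_{\{f>h\}}\le\frac{f_+-(f-h)_+}h\le\mathbf 1_{\{f>0\}}\le\frac{(f+h)_+-f_+}h\le\mathbf 1_{\{f>-h\}},
\]
together with Nazarov's inequality $\Prob(|f(G)|\le h)\le Ch\sqrt{\log|T|}$; see \cite{CCK17}.
\end{proof}

\end{document}
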